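# Super-Resolution of Mutually Interfering Signals with an Unknown Point Spread Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the superposition of two point source signals when one of them has passed through a random-phase point spread function that the receiver does not know. This leaves one unknown phase per measurement, yet the two signals can still be separated exactly. With at most $K$ sources per channel, a truncated singular value decomposition followed by one semidefinite program succeeds at a bandwidth of order $K^2$, up to logarithmic factors. It requires separated sources in the known channel and few deep fades in the other. We show that no method can improve the order $K^2$. We also determine, within a constant factor, the bandwidth needed for identifiability at every pair of sparsity levels.

## I. Introduction

A sensor shared by two channels records the sum of their returns, and differences between the point spread functions are what allow each source to be assigned to its channel. Li and Chi [1] modeled the Fourier coefficients of such a recording as

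$$y=x_1^\star+g\odot x_2^\star,\qquad x_i^\star=\sum_{k=1}^{K_i}a_{ik}\,c(\tau_{ik}).\tag{1}$$

The vectors are indexed by $\Omega=\{-2M,\dots,2M\}$, the atom $c(\tau)$ has entries $e^{-j2\pi n\tau}$, and $\odot$ is the entrywise product. The vector $g$ is the ratio of the two transfer functions, and its entries are independent random phases. Given $g$, they recover both signals by atomic norm minimization.

We ask whether the receiver needs to know $g$ at all. Without it, the second channel looks like uncorrelated noise, and one might expect only an approximate estimate of the first. The question arises in at least two settings.

**Interference from a foreign user:** A base station estimates a sparse multipath channel from pilots sent on consecutive subcarriers. A user of another cell sends unknown phase-modulated symbols on the same subcarriers, through a sparse channel of its own. These symbols form $g$.

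**Uncalibrated lossless media:** Dispersion and phase aberration alter the phase of a transfer function and preserve its magnitude. When one group of sources is seen through such a medium, $g$ has unit modulus and unknown phase.

### A. Related Work and Contributions

For known $g$, the guarantee of [1], [2] requires $M$ of order $K=\max\{K_1,K_2\}$ up to logarithms, assuming separated sources with random signs. Blind super-resolution [3]–[5] and its multichannel version [6] allow unknown point spread functions, but confine them to known subspaces of low dimension. Our $g$ has $4M+1$ free parameters, so those results do not apply. Treating the second channel as noise leads to error bounds of the kind in [7], which scale with the interference power. To our knowledge, exact recovery in (1) with unknown $g$ has not been studied.

We obtain two results. Theorem 1 gives a convex method that recovers $x_1^\star$ exactly at bandwidth $K^2$ up to logarithms. It places no restriction on the signs or dynamic range of $x_1^\star$, on the relative power of the channels, or on the separation of the interfering sources. Theorem 2 shows that the worst-case threshold for identifiability has order $\max\{K_1,K_2\min(K_1,K_2)\}$. For almost all source locations, order $K_1+K_2$ is enough.

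Several ingredients come from earlier work. Removing a unit-modulus factor by squaring underlies algebraic circle fitting [8] and constant modulus methods [9]. Hankel nuclear norms were applied to spectral estimation in [10], and without separation in [11]. Our probabilistic estimate follows the chaining argument of [12] and yields an inequality similar to the Kashin splitting in [13]. The dual polynomials are those of [14], [15], used much as in [7]. The lower bound is built from Dirac combs, the classical extremal signals of [21].

### B. Organization

Section II presents the algorithm and the theorems. Sections III and IV prove them, and Section V concludes.

We write $N=4M+1$, and $\mathcal S_q$ denotes the set of linear combinations of at most $q$ atoms. Conjugation, $\mathrm{Re}$ and $|\cdot|^2$ act entrywise. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes a numerical constant that may change, while constants with subscripts are fixed. We assume $K_1,K_2\ge1$.

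## II. Blind Super-Resolution of Mutually Interfering Signals

We allow a noise term $\nu$, so that $y=x_1^\star+g\odot x_2^\star+\nu$. The atomic norm and its dual are

$$\|x\|_{\mathcal A}=\inf\Big\{\sum_k|a_k|:x=\sum_ka_kc(\tau_k)\Big\},\qquad \|p\|_{\mathcal A}^\star=\sup_\tau\Big|\sum_np_ne^{j2\pi n\tau}\Big|.$$

Let $\mathcal H(x)=(x_{i+k})_{|i|,|k|\le M}$ be the Hankel matrix of $x$. It has rank at most $q$ when $x\in\mathcal S_q$.

Without noise, $|y-x_1^\star|^2=|x_2^\star|^2$, and this vector lies in $\mathcal S_{K_2^2}$ whatever $g$ is. We therefore look for a spectrally sparse $z$ for which $|\mathcal H(y-z)|^2$ has low rank. That matrix is quadratic in $z$. We cancel its quadratic part by subtracting a second square, which also has low rank at $z=x_1^\star$.

The algorithm, which we call *blind convex demixing*, has two steps.

1. Compute the truncated singular value decomposition $Z$ of $\mathcal H(y)$, keeping $K_1$ terms.
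2. Solve

$$\hat x_1\in\arg\min_z\ \|\mathcal L(z)\|_*+\lambda\|z\|_{\mathcal A},\qquad \mathcal L(z)=W\Big(|\mathcal H(y)-\mathcal H(z)|^2-|\mathcal H(z)-Z|^2\Big)W.\tag{2}$$

Here $W=\mathrm{diag}(d)$ with $d_i=M^{-2\max\{0,\,|i|/M-3/4\}}$. This taper suppresses the short antidiagonals of the Hankel matrix. The map $\mathcal L$ is affine over the reals, so (2) is a semidefinite program.

Let $\Delta_1$ be the smallest wrap-around distance between sources of the first channel.

**Theorem 1.** *There are numerical constants $\gamma_1,C_1,C>0$ with the following property. Let $M\ge128$ and $\eta\in(0,1)$. Let the $g_n$ be independent, with $|g_n|=1$ and $\mathbb Eg_n=\mathbb Eg_n^2=0$. Fix $x_2^\star\in\mathcal S_{K_2}$, $b>0$ and $\kappa\ge1$ such that*

$$\|x_2^\star\|_\infty\le b,\qquad \#\{n:|x^\star_{2,n}|<b/\kappa\}\le\gamma_1M/K_1.\tag{3}$$

*Set $\lambda=C_1bM$, and suppose that*

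$$M\ge C\max\{K^2\log M,\ \kappa^2K_1\}\Big(\log^4M+\log\frac1\eta\Big).\tag{4}$$

*Then, with probability at least $1-\eta$, the following holds simultaneously for all $x_1^\star\in\mathcal S_{K_1}$ with $\Delta_1\ge2/M$ and all $\|\nu\|_2\le b$. Every solution of (2) satisfies*

$$\|\hat x_1-x_1^\star\|_{\mathcal A}\le\|\nu\|_2.$$

*In particular, $x_1^\star$ is the unique solution when $\nu=0$.*

The theorem covers the uniform phases of [1] as well as random QPSK symbols. The receiver uses only the upper bounds $K_1$ and $b$. The parameter $\kappa$ measures the depth of the fades of the interferer. For Gaussian amplitudes, as in the experiments of [1], it leaves the order $K^2$ unchanged.

**Corollary 1.** *Let $M$ and $g$ be as in Theorem 1, and let the $\tau_{2k}$ be arbitrary. Let $a_{2k}\sim\mathcal{CN}(0,\sigma_k^2)$ be independent of each other and of $g$, with $\sigma^2=\sum_k\sigma_k^2>0$. Take $b=\sigma\sqrt{\log(N/\eta)}$. If $M\ge C\eta^{-1}K^2\log^5M$, the conclusion of Theorem 1 holds with probability at least $1-3\eta$.*

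Our second theorem describes the limits of any method. Let $\nu=0$. Call $x_1^\star$ *identifiable* if every representation $y=x_1+g'\odot x_2$, with $x_i\in\mathcal S_{K_i}$ and $|g'_n|=1$, has $x_1=x_1^\star$. Put

$$\Lambda=\max\{K_1,\ K_2\min(K_1,K_2)\}.$$

**Theorem 2.** *Let the $g_n$ be independent and uniform on the unit circle. Consider pairs $x_i^\star\in\mathcal S_{K_i}$ in which $x_2^\star$ has no zero entry. No separation is assumed.*

*(a) If $N\ge12\Lambda$, then for every such pair $x_1^\star$ is identifiable almost surely.*

*(b) If $N\le\Lambda/9$, then for every measurable decoder there is a pair with $1\le|x^\star_{2,n}|\le3$ on which it almost surely fails to return $x_1^\star$.*

*(c) If $N>48(K_1+K_2)$, the conclusion of (a) holds whenever all $a_{1k}\ne0$ and $(\tau_{11},\dots,\tau_{1K_1})$ lies outside a null set depending only on $M$ and $K_1$.*

*Remark 1.* The order $K^2$ in (4) cannot be lowered. Take $k=\lceil\sqrt N\rceil$ and $m=k+1$ in Proposition 4 below. The resulting signals have $K_1=k$, $K_2=2k$ and $\Delta_1=1/k$, and they satisfy (3) with $b=\kappa=3$. No decoder recovers them all, although $M\approx K^2/16$. This cost is due to not knowing $g$: when $g$ is known, $N\ge10K$ identifies every pair almost surely (Section IV-A).

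*Remark 2.* For uniform phases, the law of $y$ depends only on $x_1^\star$ and $|x_2^\star|$. Without noise, the algorithm returns both, since $|x_2^\star|=|y-x_1^\star|$. Locating the second group of sources, up to translation and reflection, is then the sparse phase retrieval problem of [16], [17].

*Remark 3.* Some restriction on the zeros of $x_2^\star$ is needed. Let $x_1^\star$ and $x_2^\star$ be the indicators of the odd and even indices, each of which has two sources. Then $|y_n|=1$, so $y=0+y\odot c(0)$ is a second representation for every $M$.

## III. Proof of Theorem 1

We compare the objective of (2) at $x_1^\star+h$ and at $x_1^\star$. If $h$ is spectrally concentrated, its product with the interference is not, and the nuclear norm grows. Otherwise the atomic norm grows. Throughout, write

$$w=g\odot x_2^\star,\qquad r=|x_2^\star|,\qquad \ell=\log^2M+\sqrt{\log(1/\eta)}.$$

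### A. Elementary Norm Inequalities

Associate with a vector $v$ the polynomial $V(\tau)=\sum_nv_ne^{j2\pi n\tau}$. We have $v=\int_0^1V(\tau)c(\tau)\,d\tau$, and products of atoms are atoms. Hence

$$\|v\|_\infty\le\|v\|_{\mathcal A}\le\|V\|_{L^1}\le\|v\|_2,\qquad \|u\odot v\|_{\mathcal A}\le\|u\|_{\mathcal A}\|v\|_{\mathcal A}.\tag{5}$$

The adjoint of $\mathcal H$ is $\mathcal H^*(X)_n=\sum_{i+k=n}X_{ik}$. The polynomial of $\mathcal H^*(pq^T)$ is $PQ$, whose $L^1$ norm is at most $\|p\|_2\|q\|_2$. The singular value decomposition and duality then give

$$\|\mathcal H^*(X)\|_{\mathcal A}\le\|X\|_*,\qquad\|\mathcal H(v)\|\le\|v\|_{\mathcal A}^\star.\tag{6}$$

Finally, $X\odot\mathcal H(c(\tau))$ is $X$ multiplied on both sides by diagonal unitary matrices. Therefore

$$\|X\odot\mathcal H(v)\|_*\le\|X\|_*\|v\|_{\mathcal A},\qquad\|\mathcal H(v)\|_*\le3M\|v\|_2.\tag{7}$$

The second bound follows by taking $X$ to be the all-ones matrix.

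### B. Incoherence of the Interference

**Lemma 1.** *There is a numerical constant $C_0\ge1$ such that the following holds. Let the $\zeta_n$ be independent, with mean zero and modulus one. Fix $\alpha,\beta\in[0,1]^\Omega$ and $\rho>0$. With probability at least $1-\eta/3$,*

$$\Big|\sum_n\zeta_n\alpha_n\beta_nu_nv_n\Big|\le C_0\ell\rho$$

*for all $u,v$ with $\|u\|_{\mathcal A},\|v\|_{\mathcal A}\le1$ and $\|\alpha\odot u\|_2,\|\beta\odot v\|_2\le\rho$.*

*Proof.* For two admissible pairs,

$$\|\alpha\odot\beta\odot(u\odot v-u'\odot v')\|_2\le\rho\big(\|u-u'\|_\infty+\|v-v'\|_\infty\big).$$

By Hoeffding's inequality, the real and imaginary parts of the sum have subgaussian increments in the metric on the right. The diameter is at most $4\rho$, and the sum vanishes at $(0,0)$. The tail form of Dudley's inequality [18, Thm. 8.1.6] bounds the supremum, with probability at least $1-\eta/3$, by

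$$C\rho\Big(\int_0^1\sqrt{\log\mathcal N(t)}\,dt+\sqrt{\log(12/\eta)}\Big).$$

Here $\mathcal N(t)$ is the covering number of the atomic unit ball in $\ell_\infty$ at radius $t$.

We bound $\mathcal N(t)$ by Maurey's sampling argument. A point of the ball is a convex combination of vectors $e^{j\theta}c(\tau)$. By Hoeffding's inequality and a union bound over the entries, it lies within $t/2$ of an average of $O(t^{-2}\log N)$ such vectors. Each of these lies within $t/2$ of a member of a fixed list of size $O(N/t^2)$. Thus

$$\log\mathcal N(t)\le Ct^{-2}\log N\log(N/t).$$

A volume comparison also gives $\log\mathcal N(t)\le2N\log(3/t)$. Using the first bound for $t\ge N^{-1/2}$ and the second for smaller $t$, the integral is at most $C\log^2N$. ∎

**Proposition 1.** *Let $C_2=4C_0$. With probability at least $1-\eta$, we have $\|w\|^\star_{\mathcal A}\le C_2b\ell\sqrt M$, and every $v\in\mathbb C^\Omega$ satisfies*

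$$\|r\odot v\|_2\le C_2\ell\max\big\{b\|v\|_{\mathcal A},\ \|\mathrm{Re}(\bar w\odot v)\|_{\mathcal A}\big\}.\tag{8}$$

*Proof.* By scaling, assume $b=1$. Write $\bar w_n=r_n\zeta_n$, where $\zeta_n$ is $\bar g_n$ times a deterministic phase. Both $\zeta_n$ and $\zeta_n^2$ have mean zero. Put $\rho=C_2\ell$, and apply Lemma 1 with each of the three parameter choices

$$(\zeta,r,\mathbf 1,\sqrt N),\qquad(\zeta,r,\mathbf 1,\rho),\qquad(\zeta^2,r,r,\rho).$$

The first, evaluated at $u=c(\tau)$ and $v=c(0)$, gives the bound on $\|w\|_{\mathcal A}^\star$.

Suppose that $v$ violates (8), and scale it so that $\|r\odot v\|_2=\rho$. Let $f=\mathrm{Re}(\bar w\odot v)$. Then $\|v\|_{\mathcal A},\|f\|_{\mathcal A}\le1$ and $\|f\|_2\le\rho$. The identity $2(\mathrm{Re}\,z)^2=|z|^2+\mathrm{Re}\,z^2$ and the other two applications give

$$\rho^2=2\,\mathrm{Re}\sum_n\bar w_nv_nf_n-\mathrm{Re}\sum_n\bar w_n^2v_n^2\le3C_0\ell\rho=\tfrac34\rho^2,$$

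a contradiction. ∎

The rest of the proof is deterministic and takes place on this event.

### C. Growth of the Nuclear Norm

Let $\omega=\mathcal H^*(dd^T)$, so that $\omega_n=\sum_{i+k=n}d_id_k$. By (6), $\|\omega\|_{\mathcal A}\le\|d\|_2^2\le3M$. The next proposition assumes nothing about the singular vectors of $L$, which is why the second channel needs no separation.

**Proposition 2.** *Suppose $M\ge400C_2^2\ell^2R\log M$. For $h\in\mathbb C^\Omega$, put*

$$v=\omega\odot h,\qquad E=W\mathcal H\big(2\,\mathrm{Re}(\bar w\odot h)\big)W.$$

*Then every matrix $L$ of rank at most $R$ satisfies*

$$\|L-E\|_*-\|L\|_*\ge\frac{\|r\odot v\|_2}{C_2\ell}-18bM\|h\|_{\mathcal A}.$$

*Proof.* Mirsky's inequality states that $\|L-E\|_*\ge\sum_i|s_i(L)-s_i(E)|$, where the $s_i$ are the ordered singular values. Splitting the sum at $i=R$, as in [19], gives

$$\|L-E\|_*-\|L\|_*\ge\|E\|_*-2\sqrt R\,\|E\|_F.\tag{9}$$

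We have $\mathcal H^*(E)=2\,\mathrm{Re}(\bar w\odot v)$ and $\|v\|_{\mathcal A}\le3M\|h\|_{\mathcal A}$. So (6) and (8) yield

$$\|E\|_*\ge\frac{2\|r\odot v\|_2}{C_2\ell}-6bM\|h\|_{\mathcal A}.\tag{10}$$

For the Frobenius norm, start from

$$\|E\|_F^2\le4\sum_nr_n^2|h_n|^2\sum_{i+k=n}d_i^2d_k^2.$$

First let $|n|\le15M/8$, and let $\mu_n$ be the largest product $d_id_k$ on the antidiagonal $i+k=n$. This antidiagonal has at least $M/8+1$ entries, and $\log(d_id_k)$ changes by at most $4\log M/M$ between neighbors. Take $\lceil M/(16\log M)\rceil$ consecutive entries that include the largest. Each is at least $e^{-1/4}\mu_n$, so $\mu_n\le25\omega_n\log M/M$. Hence

$$\sum_{i+k=n}d_i^2d_k^2\le\mu_n\omega_n\le\frac{25\log M}{M}\,\omega_n^2.$$

If instead $|n|>15M/8$, then $|i|,|k|>7M/8$ and $d_id_k\le M^{-1/2}$. The matrix has at most $9M^2$ entries, so the two cases together give

$$\|E\|_F\le10\sqrt{\frac{\log M}{M}}\,\|r\odot v\|_2+6b\sqrt M\,\|h\|_{\mathcal A}.$$

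The hypothesis on $M$, which implies $R\le M$, now gives

$$2\sqrt R\,\|E\|_F\le\frac{\|r\odot v\|_2}{C_2\ell}+12bM\|h\|_{\mathcal A}.$$

Substitute this and (10) into (9). ∎

### D. Growth of the Atomic Norm

We use the following result of Candès and Fernandez-Granda ([14, Prop. 2.1 and Lemma 2.2] and [15, Lemma 2.4]; see also [7, Thm. 4]). Let $f_c\ge128$ be even, let the points $\tau_k$ be separated by $2/f_c$, and let $|s_k|=1$. Then there is a polynomial of degree at most $f_c$,

$$P_s(\tau)=\sum_k\alpha_k\Phi(\tau-\tau_k)+\beta_k\Phi'(\tau-\tau_k),\qquad\Phi(\tau)=\left[\frac{\sin((f_c/2+1)\pi\tau)}{(f_c/2+1)\sin\pi\tau}\right]^4,$$

with $|\alpha_k|\le C$ and $|\beta_k|\le C/f_c$, such that

$$P_s(\tau_k)=s_k,\qquad P_s'(\tau_k)=0,\qquad|P_s(\tau)|\le1-\gamma_2\delta(\tau).\tag{11}$$

Here $\gamma_2\in(0,1)$ is numerical and $\delta(\tau)=\min\{1,f_c^2\min_k|\tau-\tau_k|^2\}$, with wrap-around distance.

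We take $f_c$ to be the even member of $\{M,M+1\}$. Comparison with the Fejér kernel gives $\|\Phi\|_{L^1}\le2/f_c$, and Bernstein's inequality gives $\|\Phi'\|_{L^1}\le4\pi$. For at most $K_1$ points it follows that

$$\|P_s\|_{L^2}^2\le\|P_s\|_{L^1}\le CK_1/M.\tag{12}$$

Any vector with $|s_k|\le1$ is the average of two unimodular vectors. So polynomials satisfying (11) and (12) exist for these $s$ as well.

Let $\Omega_0=\{n:|n|\le5M/4\}$.

**Proposition 3.** *There are numerical constants $\gamma_3,C_3>0$ such that, for every $x\in\mathcal S_{K_1}$ with separation at least $2/M$ and every $h$,*

$$\|x+h\|_{\mathcal A}-\|x\|_{\mathcal A}\ge\gamma_3\|h\|_{\mathcal A}-C_3\sqrt{K_1/M}\,\|h_{\Omega_0}\|_2.$$

*Proof.* Set $\gamma_3=\gamma_2/(176\pi^2)$. The case $x=0$ is trivial, so let $x=\sum_ka_kc(\tau_k)$ with all $a_k\neq0$. Choose $q$ with $\sup|Q|\le1$ and $\mathrm{Re}(h^*q)=\|h\|_{\mathcal A}$.

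Let $J=\lfloor M/4\rfloor-1\ge M/5$ and $t_k=Q'(\tau_k)/(j2\pi J)$. Bernstein's inequality gives $|t_k|\le10$. Define

$$Q_0=11P_{s'}+10e^{j2\pi J\tau}P_{s''},\qquad s'_k=\frac{Q(\tau_k)-t_k}{11},\qquad s''_k=\frac{e^{-j2\pi J\tau_k}t_k}{10}.$$

The coefficients of $Q_0$ are supported in $\Omega_0$. By (11), $Q-Q_0$ and its derivative vanish at every $\tau_k$. This difference has degree at most $2M$ and is bounded by $22$. Taylor's theorem and Bernstein's inequality therefore give $|Q-Q_0|\le176\pi^2\delta$.

Take $s_k=a_k/|a_k|$ and $P=P_s+\gamma_3(Q-Q_0)$. Then $|P|\le1$ and $P(\tau_k)=s_k$. Writing coefficient vectors in lower case,

$$\|x+h\|_{\mathcal A}\ge\mathrm{Re}\big((x+h)^*p\big)=\sum_k|a_k|+\gamma_3\|h\|_{\mathcal A}+\mathrm{Re}\big(h^*(p_s-\gamma_3q_0)\big).$$

The first term is at least $\|x\|_{\mathcal A}$. The vector $p_s-\gamma_3q_0$ is supported in $\Omega_0$, and by (12) its Euclidean norm is at most $C_3\sqrt{K_1/M}$. ∎

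### E. Optimality of the Ground Truth

Fix $\gamma_1=(\gamma_3/2C_3)^2$ and $C_1=88/\gamma_3$. Let $h=\hat x_1-x_1^\star$, and define $v$ and $E$ as in Proposition 2.

*The atomic norm term.* Counting the pairs with $|i|,|k|\le3M/4$ shows that $\omega_n\ge M/4-1/2\ge M/8$ on $\Omega_0$. Split $\Omega_0$ according to whether $r_n\ge b/\kappa$. Then (3) gives

$$\|h_{\Omega_0}\|_2\le\frac{8\kappa}{bM}\|r\odot v\|_2+\sqrt{\gamma_1M/K_1}\,\|h\|_{\mathcal A}.$$

By Proposition 3,

$$\lambda\big(\|\hat x_1\|_{\mathcal A}-\|x_1^\star\|_{\mathcal A}\big)\ge44bM\|h\|_{\mathcal A}-8C_1C_3\kappa\sqrt{K_1/M}\,\|r\odot v\|_2.\tag{13}$$

*The truncation error.* The matrix $B=\mathcal H(x_1^\star)-Z$ has rank at most $2K_1$. Since $Z$ is a best rank-$K_1$ approximation of $\mathcal H(y)$ in spectral norm, (6) and Proposition 1 give

$$\|B\|\le2\|\mathcal H(w+\nu)\|\le2b\big(C_2\ell\sqrt M+\sqrt N\big).$$

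Under (4), it follows that $\|B\|_*\le2K_1\|B\|\le bM$.

*The nuclear norm term.* Expanding the squares in (2) gives $\mathcal L(x_1^\star)=L+F$ and $\mathcal L(\hat x_1)=L+F-E-G$, where

$$\begin{aligned}
L&=W\big(\mathcal H(|x_2^\star|^2)-B\odot\bar B\big)W,\\
F&=W\mathcal H\big(2\,\mathrm{Re}(\bar w\odot\nu)+|\nu|^2\big)W,\\
G&=2W\,\mathrm{Re}\big(\mathcal H(\bar\nu\odot h)+\bar B\odot\mathcal H(h)\big)W.
\end{aligned}$$

Rank is submultiplicative under entrywise products, so $L$ has rank at most $K_2^2+4K_1^2\le5K^2$. From (7), $\|W\|\le1$ and $\|\nu\|_2\le b$, we get

$$\|F\|_*\le9bM\|\nu\|_2,\qquad\|G\|_*\le8bM\|h\|_{\mathcal A}.$$

By (4), Proposition 2 applies with $R=5K^2$. Together with the triangle inequality, it gives

$$\|\mathcal L(\hat x_1)\|_*-\|\mathcal L(x_1^\star)\|_*\ge\frac{\|r\odot v\|_2}{C_2\ell}-26bM\|h\|_{\mathcal A}-18bM\|\nu\|_2.\tag{14}$$

Since $\hat x_1$ minimizes (2), the left sides of (13) and (14) have a nonpositive sum. Hence

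$$18bM\|h\|_{\mathcal A}+\Big(\frac1{C_2\ell}-8C_1C_3\kappa\sqrt{K_1/M}\Big)\|r\odot v\|_2\le18bM\|\nu\|_2.$$

The bracket is nonnegative by (4). This proves Theorem 1. ∎

*Proof of Corollary 1.* Each $|x^\star_{2,n}|^2/\sigma^2$ is exponential with mean one. A union bound gives $\|x_2^\star\|_\infty\le b$ with probability at least $1-\eta$.

Let $t=\gamma_1\eta/(5K_1)$. The expected number of indices with $|x^\star_{2,n}|^2<t\sigma^2$ is at most $Nt\le\eta\gamma_1M/K_1$. By Markov's inequality, the second part of (3) holds with probability at least $1-\eta$, for $\kappa^2=\max\{1,\log(N/\eta)/t\}$. The assumed bandwidth implies $1/\eta\le M$, and hence (4). Now apply Theorem 1 conditionally on $x_2^\star$. ∎

## IV. Proof of Theorem 2

### A. Counting Competing Solutions

We use three standard facts about semialgebraic sets [20]. Semialgebraic maps do not increase dimension. Those with finite fibers preserve it. A lower-dimensional semialgebraic subset of a torus has measure zero. All dimensions are real. Parametrizing locations by $e^{j2\pi\tau}$ shows that $\mathcal S_q$ is semialgebraic of dimension at most $3q$.

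**Lemma 2.** *Let $q\le N$ and $S\subseteq\Omega$.*

*(i) A nonzero vector in $\mathcal S_q$ has at least $\lfloor N/q\rfloor$ nonzero entries.*

*(ii) Let $T\subseteq\mathbb C^\Omega$ be semialgebraic. If the difference of any two members lies in $\mathcal S_q$ and vanishes off $S$, then $\dim T\le2|S|/\lfloor N/q\rfloor$.*

*Proof.* By the Vandermonde determinant, a vector in $\mathcal S_q$ with $q$ consecutive zeros is zero. Choose $\lfloor N/q\rfloor$ disjoint windows of length $q$. A nonzero vector has a nonzero entry in each, which proves (i).

Some window contains at most $|S|/\lfloor N/q\rfloor$ points of $S$. Restriction to those points is injective on $T$, which proves (ii). ∎

Suppose that $y=x_1+g'\odot x_2$ with $h=x_1^\star-x_1\ne0$. Let $S$ be the support of $h$, and let $\psi=|x_2|^2$. Then

$$|h_n+g_nx^\star_{2,n}|^2=\psi_n\qquad(n\in\Omega).\tag{15}$$

In particular, $(h,\psi)\in U_S\times V_S$, where

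$$\begin{aligned}
U_S&=\{h\in x_1^\star-\mathcal S_{K_1}:\operatorname{supp}h=S\},\\
V_S&=\{|x_2|^2:x_2\in\mathcal S_{K_2},\ |x_2|=|x_2^\star|\text{ off }S\}.
\end{aligned}$$

Neither set depends on $g$. For $n\in S$ we have $h_nx^\star_{2,n}\ne0$, so given $(h,\psi)$, at most two unimodular values of $g_n$ solve (15). The vectors $(g_n)_{n\in S}$ that admit a competitor with support $S$ thus lie in a semialgebraic set of dimension at most $\dim U_S+\dim V_S$. There are finitely many $S$, so it suffices to prove

$$\dim U_S+\dim V_S<|S|\qquad\text{whenever }S\ne\emptyset\text{ and }U_S\ne\emptyset.\tag{16}$$

*Proof of (a).* Since $N\ge12K_1$, Lemma 2(ii) with $q=2K_1$ gives $\dim U_S\le|S|/3$.

If $K_1\le K_2$, Lemma 2(i) gives $|S|\ge\lfloor N/(2K_1)\rfloor\ge6K_2$, so $\dim V_S\le3K_2\le|S|/2$. If $K_1>K_2$, then $N\ge12K_2^2$, and Lemma 2(ii) with $q=2K_2^2$ gives $\dim V_S\le|S|/3$. In both cases (16) holds. ∎

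*Proof of (c).* We always have $\dim U_S+\dim V_S\le3(K_1+K_2)<N/16$. So it is enough to show that, for almost all locations, $U_S$ is empty when $0<|S|<N/16$.

Let $h=x_1^\star-x_1\in U_S$ have exactly $p\le2K_1$ sources, of which $p'$ are not at locations of $x_1^\star$. Then $x_1$ omits at least $p'$ locations of $x_1^\star$, and each omitted location is a source of $h$. Hence at least $\lceil p/2\rceil$ sources of $h$ are at locations of $x_1^\star$.

Let $T_{S,p}$ be the set of all vectors with exactly $p$ sources that vanish off $S$. It does not depend on $x_1^\star$. By Lemma 2(ii),

$$\dim T_{S,p}\le\frac{2|S|}{\lfloor N/(2p)\rfloor}\le\frac{8p|S|}{N}<\frac p2.$$

Since $2p\le N$, a member of $T_{S,p}$ determines its locations up to order. The $\lceil p/2\rceil$-tuples of locations that occur in such members therefore form a null set. Exclude every $(\tau_{11},\dots,\tau_{1K_1})$ that has a subtuple in one of these finitely many null sets. For the remaining locations, $U_S$ is empty. ∎

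The same count proves the last claim of Remark 1. When $g$ is known, a competitor gives $h_1=-g\odot h_2$, where the differences $h_i=x_i^\star-x_i$ have a common nonempty support $S$. They determine $g$ on $S$. If $N\ge10K$, each ranges over a set of dimension at most $2|S|/5$, so this event has probability zero.

### B. Construction of Indistinguishable Signals

The lower bounds rest on one observation. Let $a$ be a random parameter with a nonatomic law $\pi$. Suppose that, given $a$, the observation has a density $f_a$ with respect to a fixed $\sigma$-finite measure $\mu$. Then every measurable estimate $\hat a$ satisfies

$$\mathbb P\{\hat a(y)=a\}=\int\!\!\int\mathbf 1\{\hat a(y)=a\}f_a(y)\,\pi(da)\,\mu(dy)=0.\tag{17}$$

**Proposition 4.** *Let $k,m$ be coprime with $km\ge N$, and let $u$ be the indicator of the multiples of $k$ in $\Omega$. Consider the signals*

$$x_1^\star=au,\qquad x_2^\star=u+s,$$

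*where $a\in[1,2]$ and $s$ is $m$-periodic with $|s_n|=2$. They satisfy $x_1^\star\in\mathcal S_k$, $x_2^\star\in\mathcal S_{k+m-1}$ and $1\le|x_{2,n}^\star|\le3$. Every measurable decoder fails almost surely on some pair in this family.*

*Proof.* The sources of $u$ lie at the multiples of $1/k$, and those of $s$ at multiples of $1/m$. Both grids contain $0$, which gives the source counts. The bounds on $|x_{2,n}^\star|$ follow from the triangle inequality.

Draw $a$ and the $m$ phases of $s$ uniformly and independently. Let $S$ be the support of $u$. Its elements have distinct residues modulo $m$, since their differences are multiples of $k$ smaller than $km$ in absolute value.

Given $a$, the observations $y_n=a+g_n(1+s_n)$ for $n\in S$ are therefore independent. Each has a planar density, because $|1+s_n|$ has a density and $g_n$ is uniform. The observations $y_n=g_ns_n$ for $n\notin S$ are uniform on the circle of radius $2$, independently of each other and of $(a,(y_n)_{n\in S})$.

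Thus (17) applies, and the decoder returns $au$ with probability zero. By Fubini's theorem, it fails almost surely for almost every $(a,s)$. ∎

*Proof of (b).* Suppose first that $\Lambda>K_1$, which forces $K_2\ge2$. Take

$$k=\min\{K_1,\lfloor K_2/2\rfloor\},\qquad m=(\lfloor K_2/k\rfloor-1)k+1.$$

These are coprime, with $k\le K_1$ and $k+m-1\le K_2$. Also $k\ge\min(K_1,K_2)/3$ and $m\ge K_2/3$. Hence $km\ge\Lambda/9\ge N$, and Proposition 4 applies.

If $\Lambda=K_1$, then $N\le K_1$ and $\mathcal S_{K_1}=\mathbb C^\Omega$. Take $x_2^\star=c(0)$, and draw $x_1^\star$ from the standard complex Gaussian law. A decoder that finds $x_1^\star$ also finds $g_0=y_0-x^\star_{1,0}$. This has probability zero by (17) with $a=g_0$, and Fubini's theorem completes the proof. ∎

*Remark 4.* Exact recovery does not extend to two unknown point spread functions. Suppose a third channel with independent uniform phases is added, and both interfering signals have no zero entries. Then the total interference has a density on $\mathbb C^\Omega$. By (17), no decoder can recover an arbitrary source amplitude exactly, at any bandwidth.

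## V. Conclusions

The two returns in the random-phase model of [1] can be separated exactly without knowing the phases. In the worst case this raises the required bandwidth from linear to quadratic in the number of sources, and blind convex demixing attains the quadratic order up to logarithms.

Theorem 2 shows that less bandwidth suffices for identifiability when the sparsity levels are very unequal or the locations are generic. We have not obtained an efficient algorithm at those smaller bandwidths. We have also not optimized the logarithmic factors or the separation $2/M$, which is twice that of [1].
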